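# THE HARD CASE ALONG THE PATH OF QUADRATIC HILL-CLIMBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A step of quadratic hill-climbing inverts $\alpha I-S$, where $S$ is the matrix of second derivatives. The formula fails in the "hard case," when the margin between $\alpha$ and the largest eigenvalue of $S$ vanishes. We ask how small this margin can become at the points the method itself visits, if only the starting point is random. We assume bounded, Lipschitz second derivatives, and we follow steps that are short relative to $\alpha$ until an approximate second-order stationary point is found.

If the radius is fixed and the fourth derivatives are bounded, the probability of a margin below $t$ within $K$ steps in $n$ variables is $O(n\Gamma^Kt)$, with $\Gamma$ independent of $n$. If instead the margins are picked by any rule from a progression of ratio 2, and the function is bounded above, their geometric mean over a long path is at least $e^{-O(n)}$ with high probability. Consequently, given the Lipschitz constant, halving and doubling the margin reaches accuracy $\epsilon$ with high probability in $O(n\epsilon^{-3/2}\log(1/\epsilon))$ inversions, without eigenvectors or perturbations. Examples show that both exponential rates and the factor $n$ in the count are attained. They also show that halving and doubling $\alpha$ itself can take exponentially many steps.

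## 1. Introduction

Many routines for maximizing a function of several variables descend from the quadratic hill-climbing of Goldfeld, Quandt and Trotter [7]. At a point with gradient $F$ and second-derivative matrix $S$, one chooses $\alpha\ge0$ above the largest eigenvalue $\lambda_1$ of $S$ and takes the step $(\alpha I-S)^{-1}F$. This step maximizes the quadratic approximation on a sphere, which grows as $\alpha$ falls toward $\lambda_1$.

If $F$ is orthogonal to the eigenvectors belonging to $\lambda_1$, large spheres cannot be reached in this way. That possibility, recorded in footnote 8 of [7], is now called the hard case. If $F$ is nearly orthogonal to them, large spheres require a very small margin $\alpha-\lambda_1$. The authors of [7] set the margin equal to $R\|F\|$ and expected a step of length comparable to $1/R$, in effect supposing such situations to be uncommon.

At a point chosen at random they are uncommon, but only the first point of a climb can be so chosen. Each step reduces the gradient along directions in which the function is concave, and one of these may later become the direction in which it is most convex. The method can thus manufacture nearly hard cases for itself. We determine how quickly it can do so, for smooth functions and for steps that are short relative to $\alpha$. We know of no earlier bound on the margin along an unperturbed path.

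Section 2 reviews existing treatments of the hard case. Section 3 bounds the margin, first for a prescribed radius and then for prescribed margins. Section 4 uses the second bound to dispense with eigenvectors, and Section 5 gives matching examples. The standard facts used are collected in the Appendix.

## 2. Alternative Treatments of the Hard Case

Let $H$ be a function of $n$ variables with gradient $F_x$ and second-derivative matrix $S_x$. We assume throughout that

$$\|S_x\|\le L,\qquad \|S_x-S_y\|\le\rho\|x-y\| \tag{2-1}$$

for all $x,y$. Norms are Euclidean or operator norms, a prime denotes transposition, and arithmetic is exact. The letters $c,C$ denote positive absolute constants whose values may change. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

Let $\lambda_1(x)$ be the largest eigenvalue of $S_x$, and put $\lambda(x)=\lambda_1(x)^+$. A *step* from $x$ with *shift* $\alpha\ge\lambda(x)$ is a solution $s$ of

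$$Bs=F_x,\qquad B=\alpha I-S_x. \tag{2-2}$$

Its *margin* is $\mu=\alpha-\lambda(x)$. The hard case is the case $\mu=0<\alpha$. Following [13], we call $x$ *$\epsilon$-stationary* if

$$\|F_x\|\le\epsilon,\qquad \lambda_1(x)\le\gamma,\qquad\text{where }\gamma=(\rho\epsilon)^{1/2}. \tag{2-3}$$

*Eigenvector Steps.* At a saddle point the algorithm of [7] switches to a step along an eigenvector. Moré and Sorensen [12] treat the hard case in general by adding an approximate eigenvector to the step. Methods that solve their subproblems completely can reach (2-3) in $O(\epsilon^{-3/2})$ iterations [13], and so can the recent method of Simpson and Becker [14], which uses approximate eigenvectors. These results do not say how often the special step is needed.

*Random Perturbations.* Carmon and Duchi [1] remove the hard case from a single subproblem by perturbing its gradient or enlarging the search space at random. Dragomir, Jiang, Sun and Boumal [4] start each subproblem from a new random vector, and Jin et al. [8] perturb the iterates of steepest ascent. In each case fresh randomness is supplied where it is to be used.

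*Enlarged Shifts.* One may also keep away from $\lambda_1$. Ueda and Yamashita [15] make $\alpha$ exceed a fixed multiple of $\lambda$, and obtain $O(\epsilon^{-2})$ iterations for the gradient condition in (2-3). Cartis, Gould and Toint [2] give worst-case examples for a class of methods containing that of [7]. A related practice, due to Marquardt [11] in the least-squares setting, multiplies or divides $\alpha$ by a constant without reference to $\lambda_1$.

*Random Starting Points.* Lee et al. [10] show that steepest ascent and related methods almost surely avoid strict saddle points, but they give no rate. Du et al. [5] show that steepest ascent may need exponential time. As noted in [14], arguments like those of [10] do not transfer directly to Newton-type maps, which need not be one-to-one. A Newton step, for instance, annihilates any variable $u$ that enters $H$ only through $-u^2$, and so carries an open set into a hyperplane. Our restriction on the length of the step excludes this collapse.

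## 3. The Margin Along a Path

In Sections 3 and 4 the starting point $x^0$ is uniformly distributed on a closed ball $U$ of radius $r_0$.

**Definition.** A step is *safe* if $4\rho\|s\|\le\alpha$. For $\mu>0$, the step from $x$ with margin $\mu$ is denoted by $s_\mu(x)$, and $T_\mu(x)=x+s_\mu(x)$.

The first lemma is of a familiar kind; compare [3] and [13].

**Lemma 1.** Any step from $x$ to $y=x+s$ satisfies

$$\|F_y\|\le\alpha\|s\|+\tfrac12\rho\|s\|^2,\qquad \lambda_1(y)\le\alpha+\rho\|s\|. \tag{3-1}$$

A safe step increases $H$ by at least $\alpha\|s\|^2/3$. A safe step with $\alpha<\gamma/2$ ends at an $\epsilon$-stationary point.

*Proof.* Since $F_x+S_xs=\alpha s$, (3-1) follows from (2-1). The quadratic approximation increases by $\frac12s'Bs+\frac12\alpha\|s\|^2$. For a safe step its error is at most $\rho\|s\|^3/6\le\alpha\|s\|^2/24$. The last assertion follows on inserting $\|s\|\le\alpha/(4\rho)$ in (3-1). ∎

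**Lemma 2.** The map $T_\mu$ is locally Lipschitz, and almost everywhere

$$DT_\mu=B^{-1}(\alpha I+E),\qquad \|E\|\le2\rho\|s_\mu\|. \tag{3-2}$$

It is one-to-one on the set where $s_\mu$ is safe.

*Proof.* The matrix $B=(\lambda(x)+\mu)I-S_x$ has eigenvalues at least $\mu$, and it is Lipschitz in $x$ with constant $2\rho$. Differentiation of (2-2) gives $B\,Ds_\mu=S+E$, where $Ee=-(\partial_eB)s_\mu$. Since $B+S=\alpha I$, this is (3-2).

Suppose that safe steps $s,\tilde s$ of margin $\mu$, taken from $x,\tilde x$, end at the same point. We may assume $\tilde\alpha\le\alpha$. Put $d=\tilde x-x=s-\tilde s$, so that $\|d\|\le\alpha/(2\rho)$. From $F_{\tilde x}-F_x=(\tilde B-B)\tilde s-Bd$ we obtain

$$\alpha d=(\tilde B-B)\tilde s-(F_{\tilde x}-F_x-S_xd).$$

Hence $\alpha\|d\|\le2\rho\|d\|\,\|\tilde s\|+\frac12\rho\|d\|^2\le\frac34\alpha\|d\|$, and $d=0$. ∎

*Prescribed Radius.* By the *climb with radius $r$* we mean the process that repeatedly moves to a maximum of the quadratic approximation on the ball of radius $r$ about the current point. Its shift $\alpha(x)$ is given by (A-1), and its margin is $\mu(x)=\alpha(x)-\lambda(x)$. We stop it after the first step with $\alpha<8\rho r$. Every earlier step is then automatically safe, and by (3-1) the final point is $\epsilon$-stationary with $\epsilon=81\rho r^2$.

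For Lemmas 3 and 4 and Theorem 1 we assume that $H$ has a continuous fourth derivative, of norm at most $\rho_2$. Put

$$\Lambda=1+\frac{L}{\rho r}+\frac{\rho_2r}{\rho}.$$

In the two lemmas we take $r=\rho=1$, as we may after replacing $H(x)$ by $H(rx)/(\rho r^3)$.

On the open set where $\mu(x)>0$, the step $s(x)$ is determined by (2-2) and $\|s\|=1$. By the implicit function theorem, $s$ and $\alpha$ are twice continuously differentiable there. Differentiation in a direction $e$ gives

$$B\,\partial_es=(S+E_0)e-(\partial_e\alpha)s,\qquad s'\partial_es=0,$$

where $E_0e=(\partial_eS)s$ and $\|E_0\|\le1$. Eliminating $\partial_e\alpha$, we have

$$Ds=G(S+E_0),\qquad G=B^{-1}-\frac{B^{-1}ss'B^{-1}}{s'B^{-1}s}. \tag{3-3}$$

Both $G$ and $B^{-1}-G$ are positive semidefinite, and $\operatorname{tr}GB=n-1$.

**Definition.** A *weight* is a nonnegative Lipschitz function $q$ of compact support. Its size is

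$$\|q\|_*=\int\big(nq+\|\nabla q\|\big)\,dx.$$

**Lemma 3.** For every weight $q$ and every $0<t\le2$,

$$\int_{\alpha\ge7,\ \mu\le t}q\,dx\le t\|q\|_*,\qquad \int_{\alpha\ge7,\ \mu>0}q\operatorname{tr}G\,dx\le2\|q\|_*. \tag{3-4}$$

*Proof.* The step $s(x)$ can jump where the hard case occurs. We bridge the jump with the step of prescribed margin $t$, defining

$$V(x)=s_{m(x)}(x),\qquad m(x)=\max(\mu(x),t).$$

The function $\mu$ is continuous, and it is locally Lipschitz where it is positive. Thus $m$ and $V$ are locally Lipschitz everywhere. By (A-1), $\|V\|\le1$.

Consider the region $\lambda_1\ge4$. Where $\mu\le t$ we have $V=s_t$, and the matrix $B$ for this step has smallest eigenvalue $t$. By (3-2) and (A-2), almost everywhere on that set

$$n+\operatorname{div}V\ge(\lambda_1+t-2)\operatorname{tr}B^{-1}\ge2/t. \tag{3-5}$$

Where $\mu>t$ we use (3-3) and $S=\alpha I-B$ to obtain

$$n+\operatorname{div}V=1+\operatorname{tr}\big(G(\alpha I+E_0)\big)\ge3\operatorname{tr}G. \tag{3-6}$$

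Let $\zeta=\min(1,(\lambda_1-4)^+)$, which has Lipschitz constant 1. Integration by parts gives

$$\int q\zeta\,(n+\operatorname{div}V)\,dx\le\int\big(nq+\|\nabla q\|+q\big)\,dx\le2\|q\|_*. \tag{3-7}$$

The integrand on the left is nonnegative by (3-5) and (3-6).

If $\alpha\ge7$ and $\mu\le t$, then $\lambda_1\ge5$ and $\zeta=1$. Thus (3-5) and (3-7) prove the first inequality. For the second, use (3-6) and let $t\to0$; the region $\lambda_1\ge5$ then contributes at most $\frac23\|q\|_*$. Where $\lambda_1<5$ and $\alpha\ge7$ we have $\operatorname{tr}G\le\operatorname{tr}B^{-1}\le n/2$, so the remaining region contributes at most $\frac12\|q\|_*$. ∎

To use Lemma 3 at later points of the path, we must control the size of a weight after it has been carried forward. Following the variation of a density under iteration is a device of Lasota and Yorke [9]. Here Lemma 3 itself pays for cutting out the nearly hard points, at a price that does not depend on $t$.

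**Lemma 4.** There is a number $\Gamma=C\Lambda^5\ge2$ with the following property. Let $q$ be a weight and $0<t\le2$. Restrict the measure $q\,dx$ to the set where $\alpha\ge8$ and $\mu>t$. Its image under $T(x)=x+s(x)$ is at most $\hat q\,dy$ for some weight $\hat q$ with $\|\hat q\|_*\le\Gamma\|q\|_*$.

*Proof.* We first invert $T$ on the open set $\Omega$ where $\mu>0$ and $\alpha>6$. Put

$$g(y,s)=F_{y-s}+S_{y-s}\,s.$$

Its derivative in $s$ is $e\mapsto-(\partial_eS)_{y-s}\,s$. For $\|s\|\le1$ this has norm at most 1, and all first and second derivatives of $g$ have norm at most $C\Lambda$.

If $x\in\Omega$ and $y=T(x)$, then $g(y,s)=\alpha s$ with $\|s\|=1$. If a second point of $\Omega$ has the same image, then

$$\|s-\tilde s\|\ge\|\alpha s-\tilde\alpha\tilde s\|\ge(\alpha\tilde\alpha)^{1/2}\|s-\tilde s\|\ge6\|s-\tilde s\|.$$

So $T$ is one-to-one on $\Omega$.

Write the equation for $s$ as $s=\Phi(y,s)$, with $\Phi=g/\|g\|$. At the solutions just described, the derivative of $\Phi$ in $s$ has norm at most $1/6$, while $\|D\Phi\|\le C\Lambda$ and $\|D^2\Phi\|\le C\Lambda^2$. The implicit function theorem continues $s$ locally as a function of $y$. The strict inequalities $\|g\|>6$ and $\|g\|>\lambda(y-s)$ persist nearby, so $y-s$ remains in $\Omega$ and is carried to $y$. Thus $T(\Omega)$ is open, and the inverse $\Psi$ of $T$ is twice continuously differentiable. Differentiating the equation twice gives

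$$\|D\Psi\|\le C\Lambda,\qquad \|D^2\Psi\|\le C\Lambda^4. \tag{3-8}$$

As functions of $y$, both $\alpha=\|g\|$ and $\mu=\|g\|-\lambda(\Psi(y))$ have gradients of norm at most $C\Lambda$ almost everywhere.

Let $J=|\det D\Psi|$. Then $\partial_e\log J=\operatorname{tr}(DT\,\partial_eD\Psi)$, and $DT=I+G(S+E_0)$. By (A-2) and (3-8),

$$\|\nabla\log J\|\le C\Lambda^4(n+\Lambda\operatorname{tr}G). \tag{3-9}$$

Now put $\phi(z)=\min(1,z^+)$ and $\chi=\phi(2\mu/t-1)\,\phi(\alpha-7)$. The function $\chi$ equals 1 on the set in the statement, and $q\chi$ has compact support in $\Omega$. Hence

$$\hat q(y)=(q\chi)(\Psi(y))\,J(y),$$

extended by zero, is a weight that dominates the image measure, and $\int\hat q\le\int q$. Differentiate the product and change variables by $J\,dy=dx$. From (3-8) and (3-9),

$$\int\|\nabla\hat q\|\,dy\le C\Lambda\int\big(\|\nabla q\|+q\big)dx+\frac{C\Lambda}{t}\int_{\alpha\ge7,\ \mu\le t}q\,dx+C\Lambda^4\int_{\alpha\ge7,\ \mu>0}q\,(n+\Lambda\operatorname{tr}G)\,dx.$$

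By Lemma 3 the right side is at most $C\Lambda^5\|q\|_*$. ∎

**Theorem 1.** Let $H$ satisfy (2-1) and have a continuous fourth derivative bounded by $\rho_2$. Consider the first $K$ steps of the climb with radius $r$, omitting the step at which it stops. For every $t>0$, the probability that one of these steps has margin at most $t\rho r$ does not exceed

$$n\,(1+r/r_0)\,\Gamma^K\,t,\qquad \Gamma=C\Lambda^5. \tag{3-10}$$

In particular, the hard case almost surely does not occur before the stopping step.

*Proof.* We may assume $t\le2$, and we work in the units of the lemmas. The density of $x^0$ is dominated by the weights

$$q_0(x)=\big(1-\operatorname{dist}(x,U)/\eta\big)^+\big/\operatorname{vol}U,\qquad\eta>0.$$

As $\eta\to0$ their sizes tend to $n(1+r/r_0)$. Define $q_{p+1}=\hat q_p$.

By induction, $q_p\,dx$ dominates the distribution of $x^p$ on the event that all earlier steps had $\alpha\ge8$ and $\mu>t$. By Lemmas 3 and 4, the probability that the first offending step starts at $x^p$ is at most $t\Gamma^p\|q_0\|_*$. Sum over $0\le p<K$ and let $\eta\to0$. ∎

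The condition number of $B$ is at most $1+2L/\mu$. With high probability, therefore, the number of its digits grows at most linearly along the path. The dimension adds only a term $\log n$.

The radius need not be constant. Suppose an arbitrary rule picks it at each step from $l$ fixed values in $[r/\theta,r]$, the stopping test and the threshold being applied with the current radius. A change of unit alters the size of a weight by a factor of at most $\theta$, and there are $l^K$ sequences of radii. So (3-10) holds with $\Gamma$ replaced by $l\theta$ times its largest value.

*Prescribed Margins.* We now prescribe the margin, as [7] does, and let the radius fall where it will. A small margin then expands volumes, and since volume cannot expand indefinitely there is a bound on the average. No fourth derivative is needed. Suppose $H$ is bounded above, let $0<\delta<1$, and put

$$\Delta=\sup H-\min_UH,\qquad \kappa=1+\frac{2L}{\gamma},\qquad a=\frac{(6\Delta/\gamma)^{1/2}}{r_0},\qquad W=n\log_2(1+a)+\log_2\frac1\delta.$$

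**Theorem 2.** Let $H$ satisfy (2-1) and be bounded above. With probability at least $1-\delta$, the following holds simultaneously for all $K\ge1$. Every path of $K$ safe steps from $x^0$, with shifts at least $\gamma/2$ and margins $\mu_p=\gamma2^{-i_p}$ for integers $i_p$, satisfies

$$\sum_{p=0}^{K-1}\log_2\frac{\gamma}{\mu_p}\le2nK\log_2(96\kappa)+2W. \tag{3-11}$$

*Proof.* For a safe step, (3-2) gives $|\det DT_\mu|\ge(\alpha/2)^n/\det B$. When $\alpha\ge\gamma/2$, every eigenvalue of $B$ is at most $\kappa\alpha$. If $\lambda_1\ge0$ one of them equals $\mu$, and if $\lambda_1<0$ then $\alpha=\mu$. In either case, for $\mu=\gamma2^{-i}$,

$$|\det DT_\mu|\ge(2\kappa)^{-n}\,\alpha/\mu\ge(2\kappa)^{-n}\,2^{\,i^+-1}. \tag{3-12}$$

Fix $i_0,\dots,i_{K-1}$. Let $A$ be the compact set of points of $U$ from which these margins give a path of the kind described. By Lemma 1 such a path has $\sum\|s^p\|^2\le6\Delta/\gamma$. It therefore ends in the ball concentric with $U$ of radius $r_0(1+aK^{1/2})\le2^Kr_0(1+a)$.

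Each of the $K$ maps is one-to-one on the set to which it is applied, by Lemma 2. Applying (A-3) and (3-12) to them in turn, we find

$$\Pr(A)\le(1+a)^n(4\kappa)^{nK}\,2^K\,2^{-\sum i_p^+}.$$

Now $\sum i_p^+=\frac12\sum i_p+\frac12\sum|i_p|$. If the sequence violates (3-11), it follows that

$$\Pr(A)\le\delta\,12^{-K}\,2^{-\frac12\sum|i_p|}.$$

The sum of $2^{-|i|/2}$ over all integers is less than 6. The violating sequences of length $K$ thus have total probability at most $\delta2^{-K}$, and we sum over $K$. ∎

This gives a qualified form of the expectation in [7]. With $R=(\alpha-\lambda_1)/\|F\|$ we have $1\ge R\|s\|\ge\mu/(\alpha+L)$. On a path covered by Theorem 2, with $K\ge W$, nonzero gradients and margins at most $L$, the geometric mean of $R\|s\|$ is therefore at least $(\gamma/12L)(96\kappa)^{-2n}$, however long the path may be.

## 4. Implementation Without Eigenvectors

Theorem 2 says that safe steps cannot go on having ever smaller margins. A rule that lowers the margin after every safe step must soon meet an unsafe one, and the next safe step will then be long. This suggests the following procedure.

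Begin with $\mu=\gamma$. At each iteration compute $s_\mu(x)$, which takes one inversion, and distinguish two cases.

(a) *The step is safe.* Move to $x+s_\mu(x)$. Stop if the shift was less than $\gamma/2$, and otherwise halve $\mu$.

(b) *The step is not safe.* Remain at $x$ and double $\mu$.

We call this the *margin rule*. It keeps the step formula of [7] and changes the way $R$ is determined. It needs the number $\lambda_1$ and the bound $\rho$. It takes no unshifted Newton steps and makes no separate provision for saddle points.

**Theorem 3.** Let $H$ satisfy (2-1) and be bounded above, and put $N=1+\Delta\rho^{1/2}\epsilon^{-3/2}$. With probability at least $1-\delta$, the margin rule stops at an $\epsilon$-stationary point within

$$C\Big(nN\log(2\kappa)+(NW)^{1/2}\Big) \tag{4-1}$$

iterations.

*Proof.* Consider the first $K$ accepted steps, none of them the stopping step. Divide them into runs, a run being a maximal block not interrupted by a rejection. Let a run have length $m$ and first margin $\gamma2^{-e}$.

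A run that begins at the first iteration has $e=0$. Any other run begins with a margin $\mu$ such that $\mu/2$ has just been rejected at the same point. Doubling the margin at most doubles the shift and each eigenvalue of $B$. The first step of the run therefore satisfies

$$\|s_\mu\|\ge\tfrac12\|s_{\mu/2}\|>\frac{\alpha}{16\rho}.$$

By Lemma 1 it gains at least $c\alpha^3/\rho^2$, and $\alpha\ge\frac12\gamma2^{e^-}$. The total gain is at most $\Delta$, so the sum of $8^{e^-}$ over the runs is at most $CN$. In particular there are at most $CN$ runs, and $\sum(e^-)^2\le CN$.

The exponents in a run are $e,e+1,\dots,e+m-1$, and their sum is at least $m^2/4-m/2-(e^-)^2$. By the Cauchy–Schwarz inequality,

$$\sum_{p=0}^{K-1}\log_2\frac{\gamma}{\mu_p}\ge\frac{K^2}{CN}-\frac K2-CN. \tag{4-2}$$

On the event of Theorem 2, comparison with (3-11) bounds $K$ by (4-1).

Every sufficiently large margin gives a safe step, so rejections cannot continue indefinitely, and the procedure stops. Its last margin is below its first, so it has made fewer rejections than acceptances. The final point is $\epsilon$-stationary by Lemma 1. ∎

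The radius of the starting ball and the failure probability enter (4-1) only through the square roots of their logarithms. Methods with eigenvector steps need only $O(N)$ iterations, and the next section shows that for the margin rule the additional factor $n$ is real.

## 5. Some Unfavorable Examples

Our examples are straight ridges interrupted by pits. Each pit can be passed only by moving sideways in one designated variable, which has been shrinking while the preceding pits were passed. The idea of letting one saddle point prepare the delay at the next is due to Du et al. [5].

Fix smooth functions $\psi$ and $b$ of one variable as follows, a dot denoting differentiation.

- The function $\psi\ge0$ is even. It equals $1-v^2/2$ for $|v|\le1$, is less than $1/2$ for $|v|>1$, and vanishes for $|v|\ge2$.
- The function $b\ge0$ has compact support in an interval $(1,P)$. We have $\dot b\le2$, with equality on an interval $[\tau,\tau+1]$. There are exactly two points at which $\dot b=1$, and $b$ takes the values 4 and 7 there.

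Given $M\ge2$, let $h$ be smooth and concave, with $h(w)=w$ for $w\le MP+1$ and $h$ constant for $w\ge MP+2$. The shape of the transition is the same for all $M$. For $n\ge3$ and $x=(w,u_1,\dots,u_{n-1})$, define

$$H(x)=h(w)-\tfrac12\|u\|^2-\sum_{j=0}^{M-1}b(w-jP)\,\psi(u_{[j]}), \tag{5-1}$$

where $[j]$ is the index congruent to $j$ modulo $n-1$. The terms of the sum have disjoint supports, so the derivatives of orders two to four are bounded by an absolute constant $L\ge1$. Let $U$ be the ball of radius $1/4$ about $(1/4,0,\dots,0)$.

For $0\le j<M$, *stage $j$* consists of the steps taken from points with $jP\le w<(j+1)P$. In that region we write $v=u_{[j]}$. The matrix $S$ there is the direct sum of $-I$ and a block in the variables $(w,v)$.

At a stationary point in this region $\dot b\psi=1$, which forces $|v|\le1$ and $b\ge4$. The derivative in $v$ is then $(b-1)v$, so that $v=0$, $\dot b=1$, and $S_{vv}$ is 3 or 6. The derivative in $w$ equals 1 wherever $w\le MP+1$ outside the supports of the terms of the sum. By compactness there is an absolute $\epsilon_0>0$ such that

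$$w\le MP+1,\ \ \|F\|\le\epsilon_0\quad\Longrightarrow\quad S_{vv}\text{ is within }\tfrac12\text{ of 3 or of 6}. \tag{5-2}$$

We take for the bound $\rho$ a sufficiently large absolute constant, and put $\epsilon=1/\rho$. Then $\gamma=1$, $\kappa$ is an absolute constant, and $N$ lies between $cM$ and $CM$. By (5-2), no point with $w\le MP+1$ is $\epsilon$-stationary.

For a step in stage $j$ put $\nu=\alpha-S_{vv}^+$, so that $\mu\le\nu\le\alpha$. Also put

$$a_j=\sum_{\text{stage }j}\log(1+1/\alpha),\qquad k_j=\min(j,n-2).$$

**Lemma 5.** A path of safe steps from $U$ passes through the stages in order. During them $\|u\|\le C$ and $\alpha\ge1/2$, and the first step of each stage has $\mu\ge4$. Every completed stage satisfies $a_j\ge1/4$ and

$$\sum_{i=j-k_j}^{j-1}a_i\le C\sum_{\text{stage }j}\log(1+1/\nu). \tag{5-3}$$

*Proof.* Each $u_i$ other than $v$ is multiplied at every step by $\alpha/(\alpha+1)$. The same is true of $v$ when $|v|\ge2$.

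While $|v|\le3$, the gradient in the block $(w,v)$ is bounded. The step in this block has length at most $L/(2\rho)$ if $\alpha\le2L$, and at most $\min(C/\alpha,\alpha/(4\rho))$ otherwise. For large $\rho$ both bounds are below $1/4$. By induction all $|u_i|\le3$, and $w$ and $v$ change by at most $1/4$ in a step. No step in a stage can thus end at an $\epsilon$-stationary point, and Lemma 1 gives $\alpha\ge1/2$.

For $jP\le w\le jP+1$ we have $\lambda=0$, and the change in $w$ is $1/\alpha$. Hence $\mu=\alpha\ge4$ there, and the path cannot return to an earlier stage. Each stage begins with $w\le jP+1/2$. In crossing the rest of this interval the sum of $1/\alpha$ is at least $1/2$, which gives $a_j\ge1/4$.

A variable that has been idle for $m$ complete stages is therefore at most $3e^{-m/4}$ in absolute value. The variables not yet designated have joint norm at most $1/4$. It follows that $\|u\|\le C$.

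The two equations of the block are

$$(\alpha-S_{ww})s_w=F_w+S_{wv}s_v,\qquad(\alpha-S_{vv})s_v=F_v+S_{wv}s_w,$$

where subscripts now indicate components. Suppose $w-jP\in[\tau,\tau+1]$ and $|v|\le1/2$. Then $S_{ww}=0$, $F_w\le-3/4$ and $|S_{wv}s_v|\le1/4$, so $s_w<0$. The stage cannot be completed unless $|v|$ exceeds $1/2$ at some time during it.

Since $\psi$ is even, $|F_v|$ and $|S_{wv}|$ are at most $C|v|$. By the second equation, a step with $\nu>0$ multiplies $|v|$ by at most $1+C/\nu$. If some $\nu$ is zero, (5-3) is trivial. At the beginning of the stage $|v|\le3e^{-\Sigma}$, where $\Sigma$ is the left side of (5-3). Consequently

$$\Sigma\le\log6+C\sum_{\text{stage }j}\log(1+1/\nu).$$

The last sum is at least $a_j\ge1/4$, so the term $\log6$ can be absorbed. ∎

**Theorem 4.** For the function (5-1), with $\rho$ and $\epsilon$ as above, the following hold from every starting point in $U$.

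(i) In the climb with radius $r=1/(9\rho)$, for each $1\le j<M$, one of the first $Cj$ steps precedes the stopping step and has margin at most $Ce^{-c\min(j,n)}$.

(ii) The margin rule accepts at least $cM\min(M,n)$ steps. If it stops, the geometric mean of its accepted margins before the stopping step is at most $Ce^{-c\min(M,n)}$.

(iii) Consider a path of safe steps in which every shift is an integral power of 2, or in which $\alpha\ge(1+\eta)\lambda$ throughout for a fixed $\eta>0$. There is an integer $d$, absolute in the first case and depending only on $\eta$ in the second, such that for $n\ge d+2$ the path needs at least $c\,2^{M/d}$ steps to reach an $\epsilon$-stationary point.

*Proof.* (i) Since $81\rho r^2=\epsilon$, the climb cannot stop during a stage, and its steps there are safe. Each gains at least $8\rho r^3/3$, while $|H-jP|\le C$ in stage $j$. Every stage is therefore completed within $C$ steps. By (5-3), one of the steps of stage $j$ has $\log(1+1/\mu)\ge ck_j$, and $k_j\ge\min(j,n)/3$.

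(ii) We may suppose that all stages are completed, since otherwise infinitely many steps are accepted. Let stage $j$ contain $m_j$ accepted steps.

A margin is rejected only if $\mu^2<4\rho\|F\|$, and $\|F\|\le C$ during the stages. The shifts are thus bounded, so $a_j\ge cm_j$. The first accepted margin of a stage is at least 4, and each later one is at least half its predecessor. Hence (5-3) gives

$$m_j^2\ge c_1\sum_{i=j-k_j}^{j-1}m_i$$

for an absolute constant $c_1>0$.

We claim that $m_j\ge c_2(k_j+1)$, where $c_2=\min(1,c_1/4)$. This is clear for $j=0$. If it holds before stage $j$, the sum above is at least $c_2k_j(k_j+1)/2\ge c_2(k_j+1)^2/4$, and the claim follows for $j$.

Summing over the stages, the number $K$ of steps accepted before the stopping step is at least $cM\min(M,n)$. The statement about the mean follows on dividing (4-2) by $K$, since $N\le CM$.

(iii) We first show that $\nu/\alpha$ is bounded below. In the second case $\nu\ge\mu\ge\alpha\eta/(1+\eta)$. In the first case, $\nu\ge\alpha/2$ when $\alpha\ge2L$. When $\alpha<2L$, safety gives

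$$\|F\|\le(\alpha+L)\|s\|\le3L^2/(2\rho)\le\epsilon_0.$$

By (5-2), a power of 2 that is at least $S_{vv}$ then exceeds it by at least $1/2$. Thus $\nu\ge\alpha/(4L)$.

The right side of (5-3) is therefore at most $\frac12da_j$ for a suitable integer $d$. If $n\ge d+2$ and $j\ge d$, it follows that $a_j$ is at least twice the least of its $d$ predecessors. By induction $a_j\ge\frac14\,2^{\lfloor j/d\rfloor}$. An $\epsilon$-stationary point cannot be reached until stage $M-1$ is completed, and each step contributes at most $\log3$ to $a_{M-1}$. ∎

Part (i), with $n=M$, shows that the factor $\Gamma^K$ in Theorem 1 cannot be replaced by one that is subexponential in $K$. Part (ii), with $M\ge n$, shows that the terms of order $nK$ in (3-11) and $nN$ in (4-1) are attained.

Part (iii) shows that it matters which quantity is adjusted. Suppose the procedure of Section 4 halves and doubles $\alpha$ in place of $\mu$, in the manner of Marquardt, with the same test for safety and with a rejection whenever $\alpha\le\lambda$. On the functions (5-1) in a suitable fixed number of variables, it needs a number of inversions exponential in $M$. The margin rule, which measures the shift from the largest eigenvalue as [7] does, needs $O(M)$ with high probability.

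These examples depend on exact symmetry, which rounding error could disturb. None of our bounds covers the original rule of [7] for modifying $R$, since that rule permits steps that are not safe.

## APPENDIX

We state here the standard results used in the text.

*Maximization on a ball.* By [7] and [12], a vector $s$ maximizes $F's+\frac12s'Ss$ on $\|s\|\le r$ if and only if it lies in that ball and solves (2-2) for some $\alpha\ge\lambda$, with $\|s\|=r$ whenever $\alpha>0$. For $F\ne0$, the length of $(\alpha I-S)^{-1}F$ decreases strictly to zero as $\alpha$ increases beyond $\lambda_1$ ([7], Lemma 2). The shift is therefore

$$\alpha(x)=\inf\{\alpha>\lambda(x):\ \|(\alpha I-S_x)^{-1}F_x\|\le r\}. \tag{A-1}$$

For $t>0$, the conditions $\mu(x)>t$ and $\mu(x)<t$ are equivalent to $\|s_t(x)\|>r$ and $\|s_t(x)\|<r$ respectively. Both define open sets, so $\mu$ is continuous.

*Matrices.* The largest eigenvalue of a symmetric matrix changes by at most the norm of a symmetric perturbation. If $G$ is positive semidefinite and $E$ is any square matrix of the same order, then

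$$|\operatorname{tr}GE|\le\|E\|\operatorname{tr}G. \tag{A-2}$$

*Lipschitz maps.* The following facts are in [6]. A locally Lipschitz map is differentiable almost everywhere, and it may be integrated by parts against a Lipschitz function of compact support. Two such maps have equal derivatives almost everywhere on the set where they agree. If a locally Lipschitz map $T$ of $n$-space into itself is one-to-one on a measurable set $A$, then

$$\operatorname{vol}T(A)=\int_A|\det DT|\,dx. \tag{A-3}$$

## BIBLIOGRAPHY

[1] Carmon, Y. and J. C. Duchi, "First-Order Methods for Nonconvex Quadratic Minimization," *SIAM Review*, Vol. 62 (2020), pp. 395-436.

[2] Cartis, C., N. I. M. Gould and Ph. L. Toint, "Worst-Case Evaluation Complexity and Optimality of Second-Order Methods for Nonconvex Smooth Optimization," arXiv:1709.07180 (2017).

[3] Curtis, F. E., D. P. Robinson and M. Samadi, "A Trust Region Algorithm with a Worst-Case Iteration Complexity of $O(\epsilon^{-3/2})$ for Nonconvex Optimization," *Mathematical Programming*, Vol. 162 (2017), pp. 1-32.

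[4] Dragomir, R.-A., X. Jiang, B. Sun and N. Boumal, "A Practical Randomized Trust-Region Method to Escape Saddle Points in High Dimension," arXiv:2603.15494 (2026).

[5] Du, S. S., C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, "Gradient Descent Can Take Exponential Time to Escape Saddle Points," arXiv:1705.10412 (2017).

[6] Evans, L. C. and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] Goldfeld, S. M., R. E. Quandt and H. F. Trotter, "Maximization by Quadratic Hill-Climbing," Econometric Research Program, Research Memorandum No. 72, Princeton University, 1965.

[8] Jin, C., R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to Escape Saddle Points Efficiently," arXiv:1703.00887 (2017).

[9] Lasota, A. and J. A. Yorke, "On the Existence of Invariant Measures for Piecewise Monotonic Transformations," *Transactions of the American Mathematical Society*, Vol. 186 (1973), pp. 481-488.

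[10] Lee, J. D., I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-Order Methods Almost Always Avoid Saddle Points," arXiv:1710.07406 (2017).

[11] Marquardt, D. W., "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," *Journal of the Society for Industrial and Applied Mathematics*, Vol. 11 (1963), pp. 431-441.

[12] Moré, J. J. and D. C. Sorensen, "Computing a Trust Region Step," *SIAM Journal on Scientific and Statistical Computing*, Vol. 4 (1983), pp. 553-572.

[13] Nesterov, Yu. and B. T. Polyak, "Cubic Regularization of Newton Method and Its Global Performance," *Mathematical Programming*, Vol. 108 (2006), pp. 177-205.

[14] Simpson, C. and S. Becker, "Regularized Saddle-Free Newton: A Globally Convergent and Efficient Non-Convex Newton Method," arXiv:2612.15946 (2026).

[15] Ueda, K. and N. Yamashita, "Convergence Properties of the Regularized Newton Method for the Unconstrained Nonconvex Optimization," *Applied Mathematics and Optimization*, Vol. 62 (2010), pp. 27-46.
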